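# Optimal Submodular Relaxations of Count Based Potentials in Higher Order MRF-MAP Labeling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized roof duality obtains lower bounds and weakly persistent labels for 2-label MRF-MAP problems from submodular relaxations of the clique potentials. The linear programs of Kahl and Strandmark for choosing these relaxations handle cliques of size at most 4. Approximate Cuts of Arora et al. aims at larger cliques, and is applied to deconvolution potentials that depend only on the number of pixels taking each label. We ask what the best relaxation of such a count based potential is. For every count based potential and every clique size $k$ we give an explicit submodular relaxation, constructed in $O(k^2)$ operations, whose value at the unlabeled state is the largest among all bisubmodular relaxations. For energies made of such potentials this yields, in polynomial time, a weakly persistent partial labeling and a lower bound at least as large as that of any cliquewise bisubmodular relaxation. For the deconvolution potential $|s-k/2|^p$, where $s$ is the count and $k$ is even, the best bound is exactly $-k(\frac13+\frac15+\dots+\frac1{k-1})$ when $p=1$. For fixed $p>1$ it is $-(p^*-1+o(1))(k/2)^p$, where $p^*-1=\max\{p-1,1/(p-1)\}$ is Burkholder's constant for martingale transforms.

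## 1. Introduction

Methods that extend the weak persistence of roof duality [8] to higher order energies through submodular minimization are of two kinds. The first kind rewrites the energy as a quadratic one with auxiliary variables [1, 10]. The second gives each pixel two variables and extends the energy to a submodular function of them. Kolmogorov [12] placed the second kind inside the class of bisubmodular relaxations, which are exactly the totally half-integral ones. He showed that bisubmodular relaxations can be strictly tighter than submodular ones on four pixels, and left open how to construct them for individual terms.

Relaxations of arbitrary potentials can be built monomial by monomial [12, 14], with no guarantee of optimality. Kahl and Strandmark [11] maximize the value of the relaxation at the state in which no pixel is labeled, using linear programs over families of cubic and quartic polynomials. Hirai and Iwamasa [9] give a combinatorial construction that is optimal for two pixels and takes time exponential in the clique size. Persistency can also be certified by linear programs that do not construct such a relaxation [17]. Our optimality statements concern bisubmodular relaxations only.

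Approximate Cuts (AC) [2] proposes to define the relaxation from a feasible flow in a gadget, for cliques of any size. Its largest cliques arise in binary deconvolution, where the cost of a $3\times3$ window is the distance between its average label and an observation. This potential is *count based*, as are many others in use [7, 18]. A natural question is what the best relaxation of this potential is, and how much it must lose as the window grows.

We answer the question for all count based potentials, with no convexity assumption. We write the potential as a concave function minus a laminar family of parabolic bumps, and read off both an optimal relaxation and a matching upper bound. For these potentials the bisubmodular class turns out to give no better bound than the submodular one. For deconvolution with a centered observation, the unavoidable loss is about $\frac k2\ln k$ under absolute error and is governed by Burkholder's constant [4] under $p$-th power error.

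Our upper bound applies concavity along nested intervals. This is a discrete form of the staircase laminates of [3, 6]. The related continuous question of which functions are diagonals of separately convex functions is studied in [13].

Section 2 fixes the framework and Section 3 gives the construction. Section 4 proves submodularity and optimality. Section 5 treats complete energies, and Section 6 evaluates the optimum for deconvolution.

## 2. Relaxation Framework

We identify a labeling of a clique $\mathbf c$ of size $k$ with the set $x\subseteq\mathbf c$ of pixels taking the first label, and write $\bar x=\mathbf c\setminus x$. A potential is count based if $W(x)=\phi(|x|)$ for some $\phi:\{0,\dots,k\}\to\mathbb R$. A *state* is a pair $(x,y)$ of subsets of $\mathbf c$. A state with $x\cap y=\emptyset$ is a *partial labeling*, in which the pixels outside $x\cup y$ are unlabeled. A relaxation of $W$ satisfies

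$$g(x,\bar x)=W(x)\qquad\text{for all }x. \tag{1}$$

A *submodular relaxation* is a submodular function on all states that satisfies (1) and the symmetry $g(x,y)=g(\bar y,\bar x)$. A *bisubmodular relaxation* is a function on partial labelings that satisfies (1) and

$$g(z)+g(z')\ge g(z\sqcap z')+g(z\sqcup z'). \tag{2}$$

Here $\sqcap$ is componentwise intersection, and $\sqcup$ is componentwise union followed by deletion of the pixels lying in both components. The same definitions apply to a whole energy. We use two facts from [12, Section 4].

**(K1)** A submodular relaxation restricts to a bisubmodular one. If $(x,y)$ minimizes it, so does $(x\setminus y,\,y\setminus x)$.

**(K2)** A minimizer of a bisubmodular relaxation is *weakly persistent*: some minimizer of the original function agrees with it on all labeled pixels.

AC replaces symmetry by the inequality $g(x,y)\ge g(x\setminus y,y\setminus x)$. Together with submodularity this implies (2), so our upper bounds cover that class as well.

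Following the criterion of [11], define

$$R(W)=\sup\{g(\emptyset,\emptyset): g\text{ is a bisubmodular relaxation of }W\}.$$

We call a relaxation *optimal* if it attains $R(W)$. Theorems 4.4 and 5.1 relate this criterion to the quality of the lower bound.

## 3. Construction and Algorithm

Intervals $I=[u,v]$ have integer endpoints and length $|I|=v-u\ge1$. We write $t^+=\max(t,0)$. A *decomposition* of $\phi$ consists of:

- a division of $[0,k]$ into consecutive intervals $S_1,\dots,S_N$, called *pieces*;
- a continuous concave function $\hat\phi$ that is affine, with slope $\sigma_i$, on each $S_i$;
- a family $\mathcal I$ of intervals with weights $\kappa_I\ge0$, each lying in a piece, any two of which are nested or have disjoint interiors.

These must satisfy

$$\phi(s)=\hat\phi(s)-\sum_{I=[u,v]\in\mathcal I}\kappa_I\,(s-u)^+(v-s)^+,\qquad s=0,\dots,k. \tag{3}$$

We call $(s-u)^+(v-s)^+$ the *bump* on $[u,v]$. All bumps vanish at the endpoints of pieces, so $\phi=\hat\phi$ there.

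> **Algorithm 1** Decomposition
>
> 1. Let $\hat\phi$ be the least concave majorant of $\phi$, and let $H=\hat\phi-\phi$ on $\{0,\dots,k\}$.
> 2. Cut $[0,k]$ into pieces at the zeros of $H$, and put the pieces in a queue.
> 3. **while** the queue contains an interval $I=[u,v]$ with $|I|\ge2$ **do**
> 4. &emsp;Let $\kappa_I$ be the minimum of $H(s)/((s-u)(v-s))$ over integers $u<s<v$, attained at $w$.
> 5. &emsp;Add $I$ to $\mathcal I$, and subtract $\kappa_I$ times its bump from $H$.
> 6. &emsp;Replace $I$ in the queue by $[u,w]$ and $[w,v]$.
> 7. **end while**

Throughout Algorithm 1, $H$ is nonnegative and vanishes at the endpoints of all queued intervals. After at most $k-1$ iterations every integer is such an endpoint, so (3) holds. Thus every $\phi$ has a decomposition.

Fix any decomposition. The *load* of a unit interval $e$ is

$$L(e)=\sum_{I\in\mathcal I,\ I\supseteq e}\kappa_I(|I|-1).$$

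Let $L_i$ be the largest load in $S_i$, and put

$$\mu_i=\max_j\bigl(L_j-|\sigma_i-\sigma_j|\bigr). \tag{4}$$

Then $\mu_i\ge L_i\ge 0$ and $|\mu_i-\mu_{i+1}|\le\sigma_i-\sigma_{i+1}$. Let $\pi$ be the continuous function with $\pi(0)=0$ and slope $\mu_i$ on $S_i$. It follows that

$$\hat\phi+\pi\text{ and }\hat\phi-\pi\text{ are concave},\qquad \pi(s+1)-\pi(s)\ge L([s,s+1]). \tag{5}$$

For a state $(x,y)$ define

$$\ell=\min(|x|,|\bar y|),\qquad h=\max(|x|,|\bar y|),\qquad \omega=\min(|x\cap y|,\,|\bar x\cap\bar y|).$$

For $I=[u,v]$ define

$$P_I=(\ell-u)^+,\qquad Q_I=(v-h)^+,\qquad M_I=\min(\omega,P_I,Q_I),\qquad T_I=M_I-P_IQ_I.$$

Our relaxation is

$$g^*(x,y)=F+\sum_{I\in\mathcal I}\kappa_IT_I,\qquad F=\tfrac12\bigl[(\hat\phi+\pi)(\ell)+(\hat\phi-\pi)(h)\bigr]. \tag{6}$$

The terms $M_I$ vanish on partial labelings. Their role is to make $g^*$ submodular on the remaining states. With Algorithm 1, constructing $g^*$ takes $O(k^2)$ arithmetic operations and evaluating it takes $O(k)$.

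For concave $\phi$, formula (6) gives $\frac12[W(x)+W(\bar y)]$. For $\phi(s)=\binom s2$ it agrees on partial labelings with the classical roof dual.

## 4. Theoretical Properties

**Lemma 4.1.** *For every decomposition, $g^*$ is a submodular relaxation of $W$.*

*Proof.* If $y=\bar x$, then $\ell=h=|x|$ and $\omega=0$, so (3) gives (1). The map $(x,y)\mapsto(\bar y,\bar x)$ preserves $\ell$, $h$ and $\omega$, so $g^*$ is symmetric.

A *square* consists of a bottom state, two side states each obtained by adding one element, and the top state obtained by adding both. It is *pure* if both elements are added to the same component, and *mixed* otherwise. Write $\partial f$ for the sum of $f$ at the bottom and top minus its sum at the sides. It suffices to prove $\partial g^*\le0$ on every square.

Put $d=k-|x|-|y|=|\bar x\cap\bar y|-|x\cap y|$, and let $d_0$ be its value at the bottom. The symmetry reverses inclusion and changes $d_0$ to $2-d_0$. We may therefore assume $d_0\ge1$.

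*Case 1: $d_0\ge2$.* At all four corners, $\ell=|x|$, $h=k-|y|$ and $\omega=|x\cap y|$. By (5), $F$ is a concave function of $|x|$ plus a concave function of $|y|$, so $\partial F\le0$. Fix $I=[u,v]$ and drop the subscript. Then $P=(|x|-u)^+$ and $Q=(|y|-(k-v))^+$. We show $\partial T\le0$.

Consider a mixed square. If $|x|<u$ or $|y|<k-v$ at the bottom, then $T=0$ at all corners. Otherwise $\partial(PQ)=1$. Adding an element increases $M$ by 0 or 1, so $\partial M\le1$, as required.

Consider a pure square in $x$; the argument for $y$ is the same. Now $Q$ is constant.

- If $|x|\le u-2$ at the bottom, then $T=0$ at all corners.
- If $|x|=u-1$, then $T=0$ except at the top, where $T=\min(\omega,1,Q)-Q\le0$.
- If $|x|\ge u$, then $\partial(PQ)=0$. On the square, $\min(\omega,P)=|x\cap y|+\min(0,|x\setminus y|-u)$, which is nondecreasing and submodular in $x$. Truncating such a function at the constant $Q$ preserves submodularity, so $\partial M\le0$.

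*Case 2: $d_0=1$.* Let $\omega_0,\omega_1,\omega_2,\omega_3$ be the values of $\omega$ at the bottom, the two sides and the top. We have $\omega=|x\cap y|$ at the first three corners and $\omega=|x\cap y|-1$ at the top. Hence

$$\omega_0+\omega_3\le\omega_1+\omega_2\ \ \text{(mixed)},\qquad \omega_0+\omega_3=\omega_1+\omega_2-1\ \ \text{(pure)}. \tag{7}$$

Since $|\omega_1-\omega_2|\le1$, every integer $c$ satisfies

$$\min(\omega_1,c)+\min(\omega_2,c)=\min(\omega_1+\omega_2,\,2c). \tag{8}$$

*Mixed squares.* For some $s$, the pair $(\ell,h)$ equals $(s,s+1)$ at the bottom and top, and equals $(s,s)$ and $(s+1,s+1)$ at the sides. By (5),

$$\partial F=-(\pi(s+1)-\pi(s))\le-L([s,s+1]).$$

If $I=[u,v]$ does not contain $[s,s+1]$, then $T_I=0$ at all corners. Otherwise put $P=s-u$, $Q=v-s-1$ and $c=\min(P,Q)$. Then

$$\partial(-P_IQ_I)=-2PQ+(P+1)Q+P(Q+1)=|I|-1.$$

The values of $M_I$ at the bottom and top sum to at most $\min(\omega_0+\omega_3,2c)$. Its values at the sides sum to at least the quantity (8). By (7), $\partial M_I\le0$. Thus $\sum_I\kappa_I\partial T_I\le L([s,s+1])$, and $\partial g^*\le0$.

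*Pure squares.* For some $s$, both sides have $(\ell,h)=(s,s)$, and the other two corners have $(s-1,s)$ and $(s,s+1)$. Concavity of $\hat\phi$ and (5) give

$$\partial F\le-\tfrac12\bigl(\pi(s+1)-\pi(s-1)\bigr)\le-\sum_{I=[u,v]:\ u<s<v}\kappa_I(|I|-1).$$

Unless $u<s<v$, the term $T_I$ vanishes at all corners. If $u<s<v$, put $P=s-u$, $Q=v-s$ and $c=\min(P,Q)$. Then

$$\partial(-P_IQ_I)=-(P-1)Q-P(Q-1)+2PQ=|I|.$$

The values of $M_I$ at the bottom and top sum to at most

$$\min(\omega_0+\omega_3,\,2P-1,\,2Q-1)=\min(\omega_1+\omega_2,\,2c)-1.$$

Its values at the sides sum to the quantity (8). So $\partial M_I\le-1$ and $\partial T_I\le|I|-1$. Again $\partial g^*\le0$. ∎

We turn to the upper bound. Let $g$ be any bisubmodular relaxation of $W$. Averaging over permutations of the pixels preserves (1), (2) and $g(\emptyset,\emptyset)$. We may therefore assume that $g(x,y)=G(|x|,k-|y|)$, where $G(u,v)$ is defined for $0\le u\le v\le k$ and $G(s,s)=\phi(s)$. Functions of this form also appear in [12, Appendix C].

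Applying (2) to partial labelings that do not conflict shows that $G$ is concave in each argument, and that

$$G(u,v)+G(u',v')\le G(u,v')+G(u',v)\qquad(u\le u'\le v'\le v).$$

Applying it to two labelings that differ in one pixel gives $2G(s,s+1)\le\phi(s)+\phi(s+1)$.

Put $\Delta(u,v)=\phi(u)+\phi(v)-2G(u,v)$. Then $\Delta(s,s)=0$, $\Delta(s,s+1)\ge0$, and

$$\Delta(u,v)+\Delta(u',v')\ge\Delta(u,v')+\Delta(u',v)\qquad(u\le u'\le v'\le v). \tag{9}$$

For $I=[u,v]$, let $\lambda(I)=\Delta(u,v)/|I|$ and $\sigma(I)=(\phi(v)-\phi(u))/|I|$. The chord of $G(\cdot,v)$ over $I$ has slope $\frac12(\sigma(I)+\lambda(I))$, and the chord of $G(u,\cdot)$ has slope $\frac12(\sigma(I)-\lambda(I))$. For $J\subseteq I$, concavity therefore gives

$$\begin{aligned}
\lambda(I)+\sigma(I)&\ge\lambda(J)+\sigma(J)&&\text{if $I$ and $J$ share their right endpoint},\\
\lambda(I)-\sigma(I)&\ge\lambda(J)-\sigma(J)&&\text{if $I$ and $J$ share their left endpoint}.
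\end{aligned}\tag{10}$$

**Lemma 4.2.** *For every piece, $\lambda(S_i)\ge L_i$.*

*Proof.* Add intervals of weight zero to $\mathcal I$ until the intervals in $S_i$ form a binary tree. Its root is $S_i$, its leaves are the unit intervals, and each internal node $I=[u,v]$ has children $[u,w]$ and $[w,v]$.

Put $K_I=\sum_{I'\supseteq I}\kappa_{I'}$. Only bumps on $I$ and its ancestors can be nonzero at $u$, $w$ or $v$. By (3), $\phi$ agrees at these three points with a quadratic whose leading coefficient is $K_I$. Hence

$$\sigma([w,v])-\sigma(I)=K_I(w-u),\qquad \sigma(I)-\sigma([u,w])=K_I(v-w).$$

By (10), each child $J$ of $I$ satisfies

$$\lambda(I)\ge\lambda(J)+K_I(|I|-|J|). \tag{11}$$

Fix a unit interval $e\subseteq S_i$. We claim that every node $I\supseteq e$ satisfies

$$\lambda(I)\ge K_I(|I|-1)+\sum_{J:\ e\subseteq J\subsetneq I}\kappa_J(|J|-1).$$

For $I=e$ this says $\lambda(e)\ge0$. It passes from a child $J$ to its parent $I$ by (11) and $K_J=K_I+\kappa_J$. At the root the right side is $L(e)$. ∎

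**Lemma 4.3.** $\Delta(0,k)\ge\sum_i|S_i|\,\mu_i$.

*Proof.* Let $j(i)$ be the smallest maximizer in (4). Suppose $i'$ lies between $i$ and $j=j(i)$, inclusive. The slopes are monotone, so passing from $i$ to $i'$ increases the $j$-th term of (4) by exactly $|\sigma_i-\sigma_{i'}|$. It increases every other term by at most that amount. Thus $j(i')=j$. The pieces consequently form consecutive blocks, each having a common value $j(i)=j$ and containing $S_j$.

Let $[u,v]$ be such a block, with $S_j=[u',v']$. Put $c_i=|S_i|\,(\lambda(S_j)-|\sigma_i-\sigma_j|)$. Apply (10) with $J=S_j$ to $[u,v']$ and to $[u',v]$, and multiply by their lengths. Since the slopes are nonincreasing, we obtain

$$\Delta(u,v')\ge\sum_{S_i\subseteq[u,v']}c_i,\qquad \Delta(u',v)\ge\sum_{S_i\subseteq[u',v]}c_i.$$

Also $\Delta(u',v')=c_j$. By (9) and Lemma 4.2,

$$\Delta(u,v)\ge\sum_{S_i\subseteq[u,v]}c_i\ge\sum_{S_i\subseteq[u,v]}|S_i|\,\mu_i.$$

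Finally, (9) with $u'=v'$ shows that $\Delta$ is superadditive over consecutive intervals. Summing over the blocks proves the lemma. ∎

**Theorem 4.4.** *Let $W(x)=\phi(|x|)$ be any count based potential, with any decomposition. The submodular relaxation $g^*$ is optimal among all bisubmodular relaxations, and*

$$R(W)=g^*(\emptyset,\emptyset)=\frac12\Bigl[\phi(0)+\phi(k)-\sum_i|S_i|\,\mu_i\Bigr]. \tag{12}$$

*Moreover, $\min g^*=\min\{\phi(0),\phi(k),R(W)\}$, and no bisubmodular relaxation of $W$ has a larger minimum.*

*Proof.* At $(\emptyset,\emptyset)$ we have $\ell=0$, $h=k$ and $T_I=0$, which gives the second equality in (12). Lemma 4.3 bounds $g(\emptyset,\emptyset)=G(0,k)$ by the same value for every bisubmodular relaxation. Lemma 4.1 and (K1) then give the first equality.

The minimizers of $g^*$ are closed under intersection, so the smallest one is invariant under permutations of the pixels. Each of its components is therefore $\emptyset$ or $\mathbf c$. The values at these four states are $\phi(0)$, $\phi(k)$ and, twice, $R(W)$. The minimum of any bisubmodular relaxation is at most each of these numbers. ∎

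## 5. Weak Persistence

Consider an energy on $n$ pixels,

$$E(x)=\sum_{\mathbf c}\phi_{\mathbf c}(|x\cap\mathbf c|), \tag{13}$$

given by rational tables $\phi_{\mathbf c}$. Clique sizes are unrestricted. Unary terms are cliques of size one. Every pairwise term is a count based term plus unary terms, so these are included too.

A *cliquewise* relaxation is a sum of bisubmodular relaxations of the terms of (13). Fixing some pixels leaves every term count based. We can therefore run the iteration of Kahl and Strandmark [11], with (6) in place of their linear program.

> **Algorithm 2** Persistent Labeling
>
> 1. Substitute the labels fixed so far into (13).
> 2. Relax each term by Algorithm 1 and (6), and let $g^*$ be the sum.
> 3. Find a minimizer $(x,y)$ of $g^*$, and replace it by $(x\setminus y,\,y\setminus x)$.
> 4. If this state labels some pixel, fix its labels and go to step 1.
> 5. Otherwise return the fixed labels and the bound $B=g^*(\emptyset,\emptyset)$.

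**Theorem 5.1.** *For energies of the form (13), Algorithm 2 runs in time polynomial in the input size. Its partial labeling is weakly persistent, and every cliquewise relaxation $g$ satisfies $\min g\le B\le\min E$.*

*Proof.* There are at most $n+1$ rounds. By the proof of Lemma 4.2, each weight produced by Algorithm 1 is a second divided difference of a table, or a difference of two of them. All values thus have polynomial bit length. Each round minimizes a submodular function of at most $2n$ variables with a polynomial time evaluation oracle, which takes polynomial time [16].

By (K1) and (K2), step 4 never changes the minimum energy. This proves weak persistence. In the last round $(\emptyset,\emptyset)$ minimizes $g^*$, so $B\le\min E$.

Let $(X,Y)$ be the returned partial labeling. Substituting it into a term of $g$ gives a bisubmodular relaxation of the corresponding term in the last round. Applying Theorem 4.4 to each term gives $g(X,Y)\le B$. ∎

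For sliding windows with a common potential, relaxing the whole energy at once gives no larger value at the unlabeled state.

**Theorem 5.2.** *Suppose $E$ consists of arbitrary unary terms and one count based potential $W$, applied to a nonempty collection of $r\times r'$ windows of an image. Then the sum of the relaxations (6) attains $R(E)$.*

*Proof.* Let $g$ be any bisubmodular relaxation of $E$. The relaxations (6) of the unary terms satisfy (2) with equality, so we may subtract them and assume that there are no unary terms.

Color each pixel by its coordinates modulo $r$ and $r'$. Every window contains each of the $rr'$ colors exactly once. Restrict $g$ to partial labelings that are constant on each color class, and divide by the number of windows. The result is a bisubmodular relaxation of $W$. Hence $g(\emptyset,\emptyset)$ is at most $R(W)$ times the number of windows, which is the value attained by the sum. ∎

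## 6. Deconvolution Potentials

With an averaging kernel and a rescaled observation $\theta$, the cost of a window has the form $\phi(s)=\rho(|s-\theta|)$. All decompositions in this section have the single piece $[0,k]$. If $L$ is the largest load, (12) becomes

$$R(W)=\tfrac12\,[\phi(0)+\phi(k)-kL]. \tag{14}$$

We begin with robust penalties, which include the Huber and truncated quadratic penalties and $t^p$ for $1\le p\le2$.

**Lemma 6.1.** *Let $k=2m$, $\theta=m$ and $\rho(t)=\psi(t^2)$, with $\psi$ concave and nondecreasing. Put $c_r=(\rho(r)-\rho(r-1))/(2r-1)$. Then*

$$R(W)=\rho(m)-m\Bigl(2\sum_{r=1}^mc_r-c_1\Bigr).$$

*Proof.* The $c_r$ are successive chord slopes of $\psi$, so they are nonnegative and nonincreasing. Set $\kappa_r=c_r-c_{r+1}$ for $r<m$, and $\kappa_m=c_m$. Comparing consecutive values of $|t|$ shows that

$$\rho(m)-\rho(|t|)=\sum_{r=1}^m\kappa_r(r^2-t^2)^+\qquad\text{for integers }|t|\le m.$$

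This is a decomposition with intervals $[m-r,m+r]$. The largest load occurs at the center and equals $\sum_r\kappa_r(2r-1)=2\sum_rc_r-c_1$. ∎

**Theorem 6.2.** *Let $\phi(s)=|s-\theta|^p$.*

*(a) If $p=1$, $\theta$ is an integer with $1\le\theta\le k-1$, and $A=\min(\theta,k-\theta)$, then*

$$R(W)=-\Bigl|\frac k2-\theta\Bigr|-k\sum_{r=2}^{A}\frac1{2r-1}.$$

*(b) If $p>1$ is fixed, $k=2m$ and $\theta=m$, then as $m\to\infty$,*

$$R(W)=-(p^*-1+o(1))\,m^p,\qquad p^*=\max\Bigl(p,\frac p{p-1}\Bigr).$$

*In both cases $\min W=0$, and $R(W)$ is the largest lower bound given by any bisubmodular relaxation.*

*Proof.* (a) Exchanging the labels, assume $\theta=A$. If $k=2A$, use Lemma 6.1. Otherwise let $\hat\phi$ be the chord of $\phi$ over $[0,k]$. Then

$$\hat\phi(s)-\phi(s)=(A-|s-A|)^++s\,\eta(s),\qquad \eta(s)=\frac{2A}{\max(s,2A)}-\frac{2A}{k}.$$

Decompose the first term as in Lemma 6.1. Its load on $[A,A+1]$ is $1+2\sum_{r=2}^A\frac1{2r-1}$, and the interval $[0,2A]$ has weight $\frac1{2A-1}$.

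The function $\eta$ is constant on $[0,2A]$, convex and decreasing on $[2A,k]$, and zero at $k$. At integers we therefore have

$$\eta(s)=\sum_{v=2A}^k\kappa'_v(v-s)^+,$$

with $\kappa'_v\ge0$ for $v>2A$ and $\kappa'_{2A}=-\frac1{2A+1}$. This expresses $s\,\eta(s)$ by bumps on the intervals $[0,v]$. The combined weight of $[0,2A]$ is positive, so we have a decomposition.

All its intervals contain $[A,A+1]$. The second term adds $\sum_v\kappa'_v(v-1)=\eta(1)=1-2A/k$ to the load there. Substituting in (14), with $\phi(0)+\phi(k)=k$, gives (a).

(b) For $1<p\le2$ we have $c_r\sim\frac p2r^{p-2}$, so $2\sum_{r\le m}c_r\sim\frac p{p-1}m^{p-1}$. Lemma 6.1 gives $R(W)\sim-m^p/(p-1)$.

For $p>2$, work in the coordinate $t=s-m$. On $[0,m]$,

$$m^p-t^p=m^{p-2}(m^2-t^2)+(m-t)\,\eta(t),$$

where now

$$\eta(t)=p\int_0^1\bigl((1-\tau)t+\tau m\bigr)^{p-1}d\tau-m^{p-2}(m+t).$$

This function is convex and $\eta(0)=0$. It is nonnegative because $(m-t)\eta(t)=m^{p-2}t^2-t^p$. At integers it is therefore a nonnegative combination of the functions $(t-u)^+$ with $0\le u<m$.

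Reflecting in $t=0$, we obtain a decomposition with intervals $[-m,m]$, $[u,m]$ and $[-m,-u]$. The load is largest on $[m-1,m]$. There it equals the weighted sum of the bumps at $t=m-1$, which is $m^p-(m-1)^p$. Hence

$$R(W)=m^p-m\bigl(m^p-(m-1)^p\bigr)\sim-(p-1)\,m^p.$$

In both (a) and (b), $R(W)\le\min(\phi(0),\phi(k))$. The last assertion follows from Theorem 4.4. ∎

The number $p^*-1$ is the sharp constant in Burkholder's $L^p$ inequality for martingale transforms [4]. For $1<p\le2$ the connection extends to the relaxation itself. For a partial labeling, put

$$\xi=\tfrac12(|x|-|y|),\qquad \zeta=\tfrac12(k-|x|-|y|),\qquad z=|\xi|+\zeta.$$

In the decomposition of Lemma 6.1, the interval of radius $r$ has $P_IQ_I=r^2-z^2-2\zeta(r-z)$ if $r>z$, and $P_IQ_I=0$ otherwise. Substitution in (6) gives

$$g^*(x,y)=z^p-\zeta\Bigl(2\sum_{r\le z}c_r-c_1\Bigr)=\bigl(|\xi|-(p^*-1)\zeta\bigr)\bigl(|\xi|+\zeta\bigr)^{p-1}+o(m^p).$$

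Up to a constant factor, the leading term is Burkholder's function [5]. Assembling it from truncated quadratics parallels the integration method described in [15].

Theorem 6.2 also limits what a flow can certify. Take a single $3\times3$ window with $\phi(s)=|s-4|$ and no unary terms. The zero flow satisfies every dual feasibility constraint of the AC gadget, and its dual value 0 is optimal. Keeping this flow feasible on all states would require a nonnegative extension $g$.

However, part (a) gives $R(W)=-461/70$. For any submodular $g$ satisfying (1), symmetric or not, $\frac12[g(x,y)+g(\bar y,\bar x)]$ is a submodular relaxation. Hence $\min g\le-461/70$. A submodular completion of the kind described in [2, Section 6] therefore does not exist for every feasible flow, or even for every optimal one.

## 7. Conclusion

Every count based potential has an explicit submodular relaxation that is optimal among all bisubmodular relaxations. This gives generalized roof duality for such potentials in time polynomial in the clique size, and determines its loss for the deconvolution potentials of Section 6. We have not evaluated Algorithm 2 experimentally. Two questions remain: whether (6) can be minimized by a single graph cut of polynomial size, and what the optimal relaxation is for blur kernels with unequal weights.

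## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratization of symmetric pseudo-Boolean functions. *Discrete Applied Mathematics*, 2016.

[2] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari. Fast approximate inference in higher order MRF-MAP labeling problems. In *CVPR*, 2014.

[3] N. Boros, L. Székelyhidi Jr., and A. Volberg. Laminates meet Burkholder functions. *J. Math. Pures Appl.*, 2013.

[4] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.

[5] D. L. Burkholder. Explorations in martingale theory and its applications. In *École d'Été de Probabilités de Saint-Flour XIX*. Springer, 1991.

[6] S. Conti, D. Faraco, and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Rational Mech. Anal.*, 2005.

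[7] R. Gupta, A. A. Diwan, and S. Sarawagi. Efficient inference with cardinality-based clique potentials. In *ICML*, 2007.

[8] P. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Math. Programming*, 1984.

[9] H. Hirai and Y. Iwamasa. On $k$-submodular relaxation. *SIAM J. Discrete Math.*, 2016.

[10] H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. *TPAMI*, 2011.

[11] F. Kahl and P. Strandmark. Generalized roof duality for pseudo-Boolean optimization. In *ICCV*, 2011.

[12] V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 2012. arXiv:1005.2305.

[13] O. Kurka and D. Pokorný. Notes on the trace problem for separately convex functions. arXiv:1409.8477, 2014.

[14] S. H. Lu and A. C. Williams. Roof duality for polynomial 0-1 optimization. *Math. Programming*, 1987.

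[15] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[16] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 2000.

[17] A. Shekhovtsov. Higher order maximum persistency and comparison theorems. *Computer Vision and Image Understanding*, 2016.

[18] D. Tarlow, I. E. Givoni, and R. S. Zemel. HOP-MAP: Efficient message passing with high order potentials. In *AISTATS*, 2010.
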